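# Locally Adaptive Quasi-Bayesian Inference for Conditional Moment Models: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ito (2025) states that a quasi-posterior built from a sieve GMM criterion and a Haar spike-and-slab prior contracts in the supremum norm at the locally adaptive rate. We show that this theorem is false as stated, and we give an elementary proof of a corrected version for smooth monotone moment functions. After the sieve is shortened, the original criterion attains the claimed rate when the minimal smoothness exceeds $1/4$. This threshold cannot be lowered. A modified criterion attains the rate for every positive smoothness. Above smoothness $1/2$ we also obtain a Bernstein–von Mises theorem and bands with exact asymptotic coverage.

**Keywords:** quasi-Bayes, spike-and-slab prior, supremum norm, spatial adaptation.
**JEL Classification Codes:** C11, C14.

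## 1. Introduction

Let $Z_i=(Y_i,X_i)$, $i\le n$, be i.i.d. with $X_i\in[0,1]$, and let $h_0$ solve

$$\mathbb E[m(h_0,Z)\mid X]=0.\tag{1}$$

The Hölder exponent $t(x)$ of $h_0$ is unknown and varies with $x$. Ito (2025) states three results for a quasi-posterior in this model: contraction at the rate $(\log n/n)^{t(x)/(2t(x)+1)}$ uniformly in $x$ (Theorem 3.4 there), a Bernstein–von Mises theorem (Theorem 3.7), and exact coverage of a credible band (Theorem 3.9). We regard the first as the main theorem, since the others build on it.

The main theorem cannot be proved at full strength, because it is false. We give a counterexample that meets all its hypotheses, and we show that its conclusion also fails in ordinary regression. The band theorem is vacuous, because no function satisfies its self-similarity assumption.

We therefore prove corrected statements under additional assumptions. The corrected contraction theorem keeps the class of priors, the local Hölder class, the unknown random design and the exact rate. It uses a shorter sieve. It requires a smooth monotone residual with sub-Gaussian tails, and continuity of its density-weighted conditional slope and variance.

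The proof rests on one inequality: a posterior draw can rarely be improved by much more than $k\log n$ by changing $k$ coefficients. This places the draw near $h_0$ and makes every Haar coefficient of the gradient of the criterion small. The draw is then accurate on any dyadic interval where it is constant and $h_0$ varies little. A one-dimensional Bayes factor, computed at the deepest active node, shows that it is constant on the intervals we need. The argument uses no tests, entropy bounds, preliminary $L^2$ rate or inversion of a Gram matrix.

**Literature.** Hoffmann, Rousseau and Schmidt-Hieber (2015) proved adaptive sup-norm contraction for spike-and-slab priors in white noise, and Ročková and Rousseau (2023) made it local. Excluding small coefficients by a Bayes factor comes from these papers. Outside white noise the likelihood does not factorize. Yoo, Rivoirard and Rousseau (2017) handle this by reducing regression to an approximate white noise model, for smoothness above $1/2$. Naulet (2018) bounds posterior correlations in density estimation. Ročková and Rousseau go below $1/2$ in fixed-design regression with a different, partition-based prior.

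Our comparison inequality is a posterior analogue of the perturbation arguments for least squares in Schmidt-Hieber and Zamolodtchikov (2024) and Peng (2026). Its first use below is a Peierls-type argument, and its second yields a constraint like that of the Dantzig selector (Candès and Tao, 2007). The multiscale framework and its tightness argument are due to Castillo and Nickl (2014). The band follows Ray (2017), Ročková and Rousseau (2023) and Ito (2025).

**Organization of the paper.** Section 2 sets up the model, Section 3 states the results, and Section 4 records their limits. The proofs are in the appendices and use only textbook facts.

**Notation.** Put $\epsilon=\sqrt{\log n/n}$ and $\xi_n(x)=\epsilon^{2t(x)/(2t(x)+1)}$. We write $|I|$ for length, $\operatorname{osc}_I g=\sup_Ig-\inf_Ig$, and $\langle\cdot,\cdot\rangle$ for the inner product of $L^2[0,1]$. Positive constants $c,C$ may change between occurrences. Constants and order symbols are uniform over the model, and $n$ is large.

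## 2. Modeling framework

### 2.1. Conditional moment model

The class $\mathcal C(t,M,\eta)$ consists of the functions $h$ such that, for every $x$, $\|h\|_\infty\le M(x)$ and $|h(y)-h(x)|\le M(x)|y-x|^{t(x)}$ whenever $|y-x|\le\eta(x)$. Here $0<t_1\le t(x)\le1$, $\bar M=\sup M<\infty$ and $\inf\eta>0$. For $h_0$ in this class,

$$\operatorname{osc}_Ih_0\le2\bar M|I|^{t(x)}\qquad\text{if }x\in I,\ |I|\le\inf\eta.\tag{2}$$

**Assumption 2.1.** Equation (1) holds with $h_0\in\mathcal C(t,M,\eta)$ and $m(h,Z)=\psi(h(X),Z)$, where:

1. $\psi$ is $C^2$ in its first argument, with $0\le\psi'\le C$ and $|\psi''|\le C$. Either $|\psi|\le C$ everywhere or $\psi'\ge c$ everywhere.
2. $\mathbb E[\exp\{c\,\psi(h_0(X),Z)^2\}\mid X]\le2$.
3. $X$ has a density $f$ with values in $[c,C]$. The functions
$$d(x)=f(x)\,\mathbb E[\psi'(h_0(x),Z)\mid X=x],\qquad v(x)=f(x)\,\mathbb E[\psi(h_0(x),Z)^2\mid X=x]$$
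take values in $[c,C]$ and have a given modulus of continuity.

Let $\mathcal P$ be the set of such laws, and put $\rho=d^2/v$. Examples are heteroskedastic mean regression ($\psi=\theta-y$), logistic regression, and robust regression with $\psi=\tanh(\theta-y)$.

**Haar sieve.** A node $a=(l,k)$ of level $l\ge0$ has interval $I_a=(k2^{-l},(k+1)2^{-l}]$, with $0$ attached to the leftmost interval. Its Haar function $\phi_a$ equals $\pm|I_a|^{-1/2}$ on the two halves of $I_a$. The node $(-1,0)$ carries the constant function $1$ on $[0,1]$. We write $\beta_a=\langle h,\phi_a\rangle$ and $\beta_a^0=\langle h_0,\phi_a\rangle$. The operator $P_j$ averages over the dyadic intervals of length $2^{-j}$.

Let $\Lambda$ be the set of nodes of level below $L$, and put $J=2^L$ and $N=n/J$. The sieve $\Phi=\operatorname{span}\{\phi_a:a\in\Lambda\}$ consists of the functions that are constant on each *cell*, meaning a dyadic interval $B$ of length $1/J$. We write $h(B)$ for that constant.

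### 2.2. Spike-and-slab priors

**Assumption 2.2.** A random set $\lambda\subset\Lambda$ satisfies, for each $a\notin\lambda$ of level $l$,

$$c_Tw_l\le\frac{\Pi(\lambda\cup\{a\})}{\Pi(\lambda)}\le C_Tw_l,\qquad n^{-K}\le w_l\le2^{-l}.$$

Given $\lambda$, the coefficients are independent. The coefficient $\beta_a$ has density $q$ if $a\in\lambda$ or $l\le l_0$, and is zero otherwise. Here $l_0=o(\log n)$, $q\le C_R$, and $q\ge c_R>0$ on $[-R,R]$ for some $R>\bar M$.

The choice $l_0=-2$ gives Ito's basic prior, and $l_0\to\infty$ gives the modified prior used there for inference. A node is *active* if $\beta_a\ne0$.

### 2.3. Quasi-Bayes framework

For each cell put

$$S_B(\theta)=\frac1N\sum_{X_i\in B}\psi(\theta,Z_i),\qquad W_B(\theta)=\frac1N\sum_{X_i\in B}\psi(\theta,Z_i)^2.$$

Our quasi-posteriors have the form

$$\Pi_n(dh)\propto e^{-nQ_n(h)}\,\Pi(dh),\qquad Q_n(h)=\frac1J\sum_BQ_B(h(B)).\tag{3}$$

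Ito's *continuously updated* GMM criterion is invariant under a change of basis of the instruments. Taking the instruments $(\phi_a)_{a\in\Lambda}$ and passing to cell indicators gives (3) with

$$Q_B=S_B^2/(2W_B),\qquad 0/0:=0.\tag{4}$$

We also treat an *integrated* criterion,

$$Q_B(\theta)=\kappa_B\int_0^\theta S_B(u)\,du.\tag{5}$$

The weight $\kappa_B$ is $S_B'/W_B$ at the root of $S_B$, computed from an independent pilot sample of size $n$. One can obtain the pilot by splitting the data. Objects that are undefined on an event of vanishing probability may be defined arbitrarily there.

**Assumption 2.3.** $J\to\infty$ and $r:=\sqrt{J/n}\,\log n\to0$.

Put $b=r^2$ for criterion (4) and $b=0$ for criterion (5).

## 3. Locally adaptive uniform inference

### 3.1. Contraction in the supremum norm

Ito's main theorem takes $L=\lfloor\log_2n\rfloor$ and asserts that

$$\sup_{h_0\in\mathcal C(t,M,\eta)}\mathbb E\,\Pi_n\Big[\sup_x\frac{|h(x)-h_0(x)|}{\xi_n(x)}>D_n\Big]\to0\quad\text{for every }D_n\to\infty.\tag{6}$$

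It uses a vector $\boldsymbol\phi$ of all $\bar J$ Haar functions below some level as instruments. Its hypotheses on the model (Assumptions 3.1 and 3.2 there) are:

- a design density bounded above and below, a nondegenerate Gram matrix, and identification of $h_0$;
- $L^2$-differentiability of $m\boldsymbol\phi$ in $h$, with the sample derivative consistent in operator norm uniformly over the sieve;
- a positive definite second moment matrix of $m\boldsymbol\phi$ with bounded eigenvalues;
- a square-integrable Lindeberg envelope and a finite bracketing integral.

**Proposition 3.1.**

*(i) There is a model that satisfies these hypotheses for every choice of $\bar J\le n^{0.9}$, and in which (6) fails for every data-dependent probability measure $\Pi_n$.*

*(ii) Let $X$ be uniform and $L=\lfloor\log_2n\rfloor$. There is a prior satisfying Assumption 2.2 for which (6) fails under every criterion that depends on $h$ only through $h(X_1),\dots,h(X_n)$.*

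*Proof.* See Appendix B.1. □

Thus both the hypotheses and the sieve must change. The original argument breaks in its Lemma B.1, which treats the criterion as a diagonal quadratic form with curvature bounded below.

**Theorem 3.2.** *Under Assumptions 2.1–2.3, for either criterion, there is a constant $D$ such that*

$$\sup_{\mathcal P}\mathbb E\,\Pi_n\Big[\exists x:\ |h(x)-h_0(x)|>D\{\xi_n(x)+J^{-t(x)}+b\}\Big]\to0.$$

*In particular, (6) holds, even with a constant in place of $D_n$, in each of these cases:*

- *criterion (4), $J\asymp n^{2/3}/\log^2n$, and $t_1>1/4$;*
- *criterion (5), $J\asymp n/\log^3n$, and any $t_1>0$.*

*Proof.* See Appendix B.1. □

Neither choice of $J$ depends on $t$, $M$ or $\eta$. The term $b$ reflects the third-moment bias of continuous updating, known from Newey and Smith (2004). The restriction it causes is real.

**Proposition 3.3.** *For each $t_1<1/4$ there is a mean regression model satisfying Assumption 2.1 in which, under criterion (4) and Assumption 2.2, (6) fails for every sequence $J$ allowed by Assumption 2.3.*

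*Proof.* See Appendix B.1. □

### 3.2. Weak Bernstein–von Mises theorem

For an increasing sequence $\omega_l\ge1$, let $\mathcal M_0(\omega)$ be the space of arrays with $\max_k|\beta_{lk}|/\omega_l\to0$, normed by $\|\beta\|_\omega=\sup_{l,k}|\beta_{lk}|/\omega_l$. Let $\mathcal D$ be the bounded Lipschitz distance between laws on this space. Let $\mathbb G_\rho$ be the centered Gaussian array with covariances $\int\phi_a\phi_{a'}/\rho$. Finally, let $h^*=\sum_a\beta_a^*\phi_a$ minimize $Q_n$ over $\Phi$.

**Assumption 3.4.** The criterion is (4). For some $s\in(1/2,t_1]$ and $\gamma<1/2$:

1. $d$ and $v$ have $s$-Hölder norm at most $C$, and $q$ is Lipschitz on $[-R,R]$.
2. $n^{1/(2s+1)}\le J\le n^\gamma$ and $l_0/\log\log n\to\infty$.
3. $\omega_l/\sqrt l\to\infty$ and $\omega_{l_0}/\sqrt{\log n}\to\infty$.

The last condition is that of Ray (2017). Ito asks only that $\omega_{l_0}/\sqrt{\log n}$ be bounded below, and states the theorem without rescaling. Coverage needs the following rescaled form.

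**Theorem 3.5.** *Under Assumptions 2.1–2.3 and 3.4, uniformly over $\mathcal P$,*

$$\mathbb E\,\mathcal D\big[\mathcal L(\sqrt n(h-h^*)\mid Z_1,\dots,Z_n),\mathcal L(\mathbb G_\rho)\big]\to0,\qquad\mathcal D\big[\mathcal L(\sqrt n(h^*-h_0)),\mathcal L(\mathbb G_\rho)\big]\to0,$$

*where $h$ is drawn from $\Pi_n$.*

*Proof.* See Appendix B.2. □

### 3.3. Credible bands

Ito's Assumption 3.8 requires, at every $x$, that $|P_jh_0(x)-h_0(x)|\ge\tau2^{-jt(x)}$ for some $\tau>0$ and all $j\ge j_0$.

**Proposition 3.6.** *No continuous function satisfies this condition, even if $\tau$ and $j_0$ depend on $x$. In particular, no member of $\mathcal C(t,M,\eta)$ does.*

*Proof.* See Appendix B.3. □

We replace it by a condition on coefficients, close to the one that Ito's Lemma B.7 aims to derive. See Bull (2012) and Patschkowski and Rohde (2019) for related conditions.

**Assumption 3.7.** There are fixed $\tau>0$ and $j_0$ such that, for every $x$ and $j\ge j_0$, some node $a$ of level $l\in[j,j+j_0]$ has $x\in I_a$ and $|\beta_a^0|\ge\tau2^{-l(t(x)+1/2)}$.

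This holds, for example, for $h_0(x)=x$ and $t\equiv1$. Let $\Lambda^*=\{a:\Pi_n(\beta_a\ne0)\ge1/2\}$. For any $\nu_n\to\infty$ put

$$\hat h=\sum_{a\in\Lambda^*}\beta_a^*\phi_a,\qquad\sigma_n(x)=\nu_n\epsilon\sum_{a\in\Lambda^*}|\phi_a(x)|.$$

Fix $\alpha\in(0,1)$, let $R_n$ be the posterior $(1-\alpha)$-quantile of $\sqrt n\|h-h^*\|_\omega$, and define

$$C_n=\{h:\sqrt n\|h-h^*\|_\omega\le R_n\}\cap\{h:|h(x)-\hat h(x)|\le\sigma_n(x)\text{ for all }x\}.\tag{7}$$

**Theorem 3.8.** *Under Assumptions 2.1–2.3, 3.4 and 3.7, uniformly over the laws satisfying them,*

$$\mathbb P(h_0\in C_n)\to1-\alpha,\qquad\mathbb E\,\Pi_n(C_n)\to1-\alpha,\qquad\sup_{g,h\in C_n}\sup_x\frac{|g(x)-h(x)|}{\xi_n(x)}=O_p(\nu_n).$$

*Proof.* See Appendix B.3. □

## 4. Discussion

Propositions 3.1, 3.3 and 3.6 show that corrections are necessary. They do not show that each of our assumptions is. We have not treated discontinuous $d$ or $v$, heavy tails, or inference for $t_1\le1/2$.

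Quantile regression also lies outside Assumption 2.1. It violates the original differentiability assumption as well, since shifting $h$ by $\delta$ moves $\mathbf 1\{Y\le h(X)\}$ by order $\sqrt\delta$ in $L^2$.

# Appendices

## A. Controlling the criterion on each cell

By monotonicity and (1), the equation $\mathbb E S_B(\theta)=0$ has a root $\theta_B\in[\inf_Bh_0,\sup_Bh_0]$. Define elements of $\Phi$ by

$$\bar h(B)=\theta_B,\quad d_n(B)=\mathbb ES_B'(\theta_B),\quad v_n(B)=\mathbb EW_B(\theta_B),\quad\rho_n=d_n^2/v_n,\quad\zeta(B)=\kappa_BS_B(\theta_B).$$

For criterion (4) we set $\kappa_B=d_n(B)/v_n(B)$. Assumption 2.1 gives $d_n=P_Ld+O(J^{-t_1})$ and $v_n=P_Lv+O(J^{-t_1})$, so $\|\rho_n-\rho\|_\infty\to0$. Write $\rho_a=\int\rho_n\phi_a^2$ and $\zeta_a=\langle\zeta,\phi_a\rangle$. Note that $\epsilon\sqrt J=o(r)$.

For criterion (5) we condition throughout on the pilot sample, restricted to the event of probability $1-o(1)$ found in the next proof.

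**Lemma A.1.** *There is an event $\Omega_n$ of probability $1-o(1)$ on which $\max_{a\in\Lambda}|\zeta_a|\le C\epsilon$ and $\|\zeta\|_\infty=o(r)$, and on which, for each fixed $A\ge1$, all large $n$ and all cells:*

*(a) $Q_B'(\theta_B)=\zeta(B)+O(b)$;*

*(b) $Q_B''(\theta)=\rho_n(B)+O(Ar)$ if $|\theta-\theta_B|\le3Ar$;*

*(c) $Q_B(\theta)-Q_B(\theta_B)\ge cA^2r^2$ if $|\theta-\theta_B|\ge Ar$, with $c$ independent of $A$.*

*Moreover, uniformly in $a\in\Lambda$ and $\beta=O(\epsilon)$,*

$$\mathbb E\exp\{-n\beta\zeta_a-n\rho_a\beta^2/2\}\le n^{o(1)}.\tag{A.1}$$

*Proof.* Let $V=\phi(X)\chi(Z)$, where $\phi\in\Phi$, $\|\phi\|_2=1$ and $\mathbb E[e^{c|\chi|}\mid X]\le C$. Since $\|\phi\|_\infty\le\sqrt J$, we have $\mathbb E|V|^k\le k!\,C^kJ^{(k-2)/2}$ for $k\ge2$. Expanding the exponential, as in Bernstein's inequality, gives

$$\log\mathbb E\exp\Big\{\beta\sum_i(V_i-\mathbb EV)\Big\}\le n\beta^2\{\mathbb EV^2/2+o(1)\},\qquad\beta=O(\epsilon).\tag{A.2}$$

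Taking $\beta=\pm\epsilon$ shows that the sample mean of $V$ is within $C\epsilon$ of $\mathbb EV$, except with probability at most $2n^{-2}$.

Each $\zeta_a$ is such a sample mean, with $\mathbb EV=0$ and $\mathbb EV^2=\int\kappa^2v_n\phi_a^2$. This proves (A.1) and the bound on $\zeta_a$, provided that $\kappa=d_n/v_n+o(1)$.

Next take $\phi=\sqrt J\,\mathbf 1_B$, and let $\chi$ be $1$, $\psi$, $\psi'$ or $\psi^2$ evaluated at $\bar h(X)$. By a union bound, with probability $1-o(1)$ every cell holds between $cN$ and $CN$ observations, and

$$(S_B,S_B',W_B)(\theta_B)=(0,d_n(B),v_n(B))+O(\epsilon\sqrt J).$$

Hence $W_B(\theta)\le C(1+|\theta-\theta_B|^2)$. By Cauchy–Schwarz, $S_B$, $W_B$ and their first two derivatives are bounded on $|\theta-\theta_B|\le1$. Therefore

$$(S_B,S_B',W_B)(\theta)=(0,d_n(B),v_n(B))+O(Ar),\qquad|\theta-\theta_B|\le3Ar.$$

In particular, the monotone function $S_B$ has a unique root, which lies within $o(r)$ of $\theta_B$. Applied to the pilot sample, this gives $\kappa=d_n/v_n+O(r)$, as required.

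For (5), parts (a) and (b) are now immediate. Part (c) follows from Taylor's formula at $\theta_B\pm Ar$ and convexity.

For (4), parts (a) and (b) follow from $Q_B'=S_BS_B'/W_B+O(S_B^2)$ and $Q_B''=(S_B')^2/W_B+O(|S_B|)$. For (c), we have $Q_B(\theta_B)=o(r^2)$, while monotonicity gives $|S_B(\theta)|\ge cAr$. This suffices if $\psi$ is bounded or $|\theta-\theta_B|\le1$, because then $W_B\le C$. Otherwise $\psi'\ge c$, so $|S_B(\theta)|\ge c|\theta-\theta_B|$ and $Q_B(\theta)\ge c$. □

Let $U_A=\{h\in\Phi:\|h-\bar h\|_\infty\le Ar\}$. Define the gradient $u_h\in\Phi$ by $u_h(B)=Q_B'(h(B))$, so that $\partial Q_n/\partial\beta_a=\langle u_h,\phi_a\rangle$. By the mean value theorem, on $\Omega_n$ and for $h\in U_{3A}$,

$$u_h=\rho_h\,(h-\bar h)+\zeta+O(b),\qquad\text{where }\|\rho_h-\rho_n\|_\infty=O(Ar).\tag{A.3}$$

## B. Proofs

### B.1. Proofs for Section 3.1

For $F\subset\Lambda$, let $Q_n^F(h)$ be the minimum of $Q_n$ over those $g\in U_{2A}$ whose coefficients agree with those of $h$ outside $F$. It is $+\infty$ if there is no such $g$.

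**Lemma B.1.** *There is a constant $K_1$, depending only on the prior, such that on $\Omega_n$, for all nonempty $F$ and all $y>0$,*

$$\Pi_n\big[nQ_n(h)\ge nQ_n^F(h)+y\big]\le n^{K_1|F|}e^{-y}.$$

*Proof.* Condition on $\lambda\setminus F$ and on the coefficients outside $F$. This fixes $Q_n^F$. We may assume that it is finite and attained at $g$.

Consider the cube of half-side $n^{-2}$ around $g$ in the coordinates $F$. Its points are within $C\sqrt J\,n^{-2}\le\min(r,1/n)$ of $g$ in the supremum norm. They therefore lie in $U_{3A}$, where all coefficients are in $[-R,R]$ and $|u_h|\le1$ by (A.3). So $nQ_n\le nQ_n^F+1$ on the cube.

The conditional prior probability that $F\subset\lambda$ is at least $(1+n^K/c_T)^{-|F|}$. Given this, the cube has prior mass at least $(2c_Rn^{-2})^{|F|}$. The denominator in the conditional Bayes formula is thus at least $n^{-K_1|F|}e^{-nQ_n^F}$. The numerator is at most $e^{-nQ_n^F-y}$. □

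**Proof of Theorem 3.2.** We work on $\Omega_n$.

*Step 1: the draw lies in $U_A$.* Call a cell bad if $|h(B)-\theta_B|>Ar$. Suppose that the bad cells are exactly $k\ge1$ specified cells. Resetting $h$ to $\theta_B$ on them gives a point of $U_A$. This changes only the coefficients of their ancestors, a specified set of at most $k(L+1)$ nodes. By Lemma A.1(c), it lowers $nQ_n$ by at least $kcA^2\log^2n$.

Fix $A$ so large that Lemma B.1 bounds the posterior probability of this event by $n^{-2k}$. Summing over sets of cells gives $\Pi_n(U_A^c)\le(1+n^{-2})^J-1\to0$.

*Step 2: the gradient is small.* If $h\in U_A$, then $h\pm\epsilon\phi_a\in U_{2A}$. Taylor's formula and Lemma A.1(b) give

$$Q_n(h)-Q_n^{\{a\}}(h)\ge\epsilon|\langle u_h,\phi_a\rangle|-C\epsilon^2.$$

Apply Lemma B.1 to each node with $y=(K_1+2)\log n$. With posterior probability $1-o(1)$,

$$h\in U_A\quad\text{and}\quad\max_{a\in\Lambda}|\langle u_h,\phi_a\rangle|\le C\epsilon.\tag{B.1}$$

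Let $I$ be dyadic with $|I|\ge1/J$. The mean of a function over $I$ involves one Haar coefficient from each coarser level. Summing a geometric series shows that, under (B.1), the mean of $u_h-\zeta$ over $I$ is $O(\epsilon|I|^{-1/2})$.

If $h$ is constant on $I$, then (A.3) puts its value within $C(\epsilon|I|^{-1/2}+b)$ of the $\rho_h$-weighted mean of $\bar h$ over $I$. That mean lies between $\inf_Ih_0$ and $\sup_Ih_0$. Hence, under (B.1),

$$h\text{ constant on }I\ \Longrightarrow\ \sup_I|h-h_0|\le\operatorname{osc}_Ih_0+C(\epsilon|I|^{-1/2}+b).\tag{B.2}$$

*Step 3: no flat node is active.* For a constant $\delta\in(0,1]$ chosen below, call a dyadic interval $I$, and its node, *flat* if

$$|I|\le\epsilon^{2/3}\quad\text{and}\quad\operatorname{osc}_Ih_0+b\le\delta\epsilon|I|^{-1/2}.$$

Dyadic subintervals of flat intervals are flat, and flat nodes have level above $l_0$.

Suppose that $h$ satisfies (B.1) and has an active flat node. Take one, $a$, of maximal level $l$, and put $I=I_a$. Then $h$ is constant on each half of $I$. By (B.2) and flatness, both values are within $C\epsilon|I|^{-1/2}$ of every value of $\bar h$ on $I$. In particular $|\beta_a|\le C_1\epsilon$. The constants in this step do not depend on $\delta$.

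Let $h^\beta$ be $h$ with $\beta_a$ replaced by $\beta$. For $|\beta|\le|\beta_a|$, its values on $I$ lie between those of $h$. So $|h^\beta-\bar h|\le C\epsilon|I|^{-1/2}$ on $I$, and $h^\beta\in U_A$. Continuity of $\rho$ gives $\rho_{h^\beta}=\rho_a+o(1)$ on $I$. Flatness gives $|\langle\bar h,\phi_a\rangle|+b\|\phi_a\|_1\le\delta\epsilon$. Thus (A.3) yields

$$\langle u_{h^\beta},\phi_a\rangle=\rho_a\beta+\zeta_a+O(\delta\epsilon).$$

Integrate from $0$ to $\beta_a$, and fix $\delta$ so small that

$$nQ_n(h)-nQ_n(h-\beta_a\phi_a)\ge n\beta_a\zeta_a+n\rho_a\beta_a^2/2-\tfrac14\log n.\tag{B.3}$$

Given the other coefficients and $\lambda\setminus\{a\}$, the prior odds that $a$ is active are at most $C_T2^{-l}$. Keep only the spike in the denominator of Bayes' formula. The posterior probability that $0<|\beta_a|\le C_1\epsilon$ and (B.3) holds is then at most

$$C_TC_R\,2^{-l}n^{1/4}\int_{-C_1\epsilon}^{C_1\epsilon}\exp\{-n\beta\zeta_a-n\rho_a\beta^2/2\}\,d\beta.$$

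By (A.1), this has expectation at most $2^{-l}n^{-1/4+o(1)}$. The sum over flat nodes is at most $Ln^{-1/4+o(1)}\to0$.

Call $h$ *good* if it satisfies (B.1) and has no active flat node. We have shown that the expected posterior mass of the good functions tends to one.

*Step 4: the rate.* Fix $x$ and put $D_0=(2\bar M+1)/\delta$. Suppose that a dyadic interval $I\ni x$ satisfies

$$\epsilon|I|^{-1/2}\ge D_0\{\xi_n(x)+b\}.\tag{B.4}$$

Then $|I|\le\epsilon^{2/(2t(x)+1)}\le\epsilon^{2/3}$, and (2) gives $\operatorname{osc}_Ih_0\le2\bar M\xi_n(x)$. So $I$ is flat, and every good $h$ is constant on it.

For the longest such $I$, the two sides of (B.4) are within a factor $\sqrt2$. Apply (B.2) to the longer of this interval and the cell containing $x$. This gives

$$|h(x)-h_0(x)|\le D\{\xi_n(x)+J^{-t(x)}+b\}$$

for every good $h$ and every $x$. In both special cases of the theorem, $b=O(n^{-1/3})$ and $J\ge(n/\log n)^{1/(2t_1+1)}$, so the right side is $O(\xi_n(x))$. □

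**Proof of Proposition 3.1.** (i) Take $t=M=\eta\equiv1$. Let $X$ be uniform and let $e$ be an independent standard normal variable. Summing over all nodes $a=(l,k)$, put

$$Th=\sum_a4^{-l}\tanh(\beta_a)\phi_a,\qquad Y=(Th_0)(X)+e,\qquad m(h,Z)=Y-(Th)(X).$$

We check the hypotheses using $\sum_a4^{-l}<\infty$, $\sup_x\sum_a4^{-l}|\phi_a(x)|<\infty$ and $\|\boldsymbol\phi(x)\|^2=\bar J$.

- The Gram matrix is the identity. The map $T$ is injective, so $h_0$ is identified.
- Termwise differentiation of $T$ leaves a remainder $O(\|h-h_0\|_2^2)$, uniformly in $x$. The operator norm error of the sample derivative of $m\boldsymbol\phi$ is at most
$$\sum_a4^{-l}\Big\|\frac1n\sum_i(\phi_a\boldsymbol\phi)(X_i)-\mathbb E(\phi_a\boldsymbol\phi)(X)\Big\|.$$
This bound is free of $h$ and has expectation $O(\sqrt{\bar J/n})$.
- Since $1\le\mathbb E[m^2\mid X]\le C$ for all $h$, the second moment matrix has eigenvalues in $[1,C]$.
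- The envelope $(|e|+C)\sqrt{\bar J}$ satisfies the Lindeberg condition. On each sieve the class is Lipschitz in the bounded finite-dimensional parameter $(\tanh\beta_a)_a$, so its bracketing integral is finite.

Now compare the true functions $0$ and $h_1(x)=2^{-j}\sin(2\pi2^jx)/(2\pi)$, where $2^j\asymp n^{1/4}$. Both lie in the class. The coefficients of $h_1$ vanish below level $j$, so $\|Th_1\|_2\le8^{-j}$. The two sample laws have Kullback–Leibler divergence $n\|Th_1\|_2^2/2\to0$, so their total variation distance tends to zero.

However, $\|h_1\|_\infty\asymp n^{-1/4}$, so the sup-norm balls of radius $\xi_n\log n$ around $0$ and $h_1$ are disjoint. Their expected $\Pi_n$-masses, each under its own law, sum to at most $1+o(1)$. This contradicts (6).

(ii) Include nodes independently with odds $2^{-l}$, take $l_0=-2$, and let $q$ be uniform on $[-R,R]$. At level $l=L-1$ we have $2^l>n/4$. The fraction $\pi$ of intervals at this level that contain no observation therefore satisfies $\mathbb E\pi\ge(1-4/n)^n\ge e^{-5}$.

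The criterion does not involve the coefficients of these intervals, so they keep their independent prior laws. Each exceeds $R/2$ in absolute value with probability at least $2^{-l-2}$. At least one does so with posterior probability at least $1-e^{-\pi/4}\ge\pi/5$. In that case $\|h\|_\infty\ge2^{l/2}R/2\ge R\sqrt n/4$, which contradicts (6). □

**Proof of Proposition 3.3.** Let $t=t_1$ on $[0,1/2]$ and $t=1$ on $(1/2,1]$, with $M\equiv2$ and $\eta\equiv1$. Let $\psi=\theta-y$, let $X$ be uniform, and put $Y=h_0(X)+e$. The independent error $e$ equals $2$ with probability $1/5$ and $-1/2$ otherwise. Thus $\mathbb Ee=0$ and $e^2=1+\frac32e$.

Choose $\gamma$ with $2/3<\gamma<1/(2t_1+1)$. Along a subsequence, either $J\le n^\gamma$ or $J\ge n^\gamma$.

In the first case take $h_0(x)=x^{t_1}$, which lies in the class. Every $h\in\Phi$ has error at least $n^{-\gamma t_1}/2$ somewhere in the first cell. This exceeds $\xi_n\log n$ there.

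In the second case take $h_0=0$. Let $n_B$ and $\bar e_B$ be the number of observations and the mean error in $B$. On $\Omega_n$ we have $\max_B|\bar e_B|=o(1)$, and differentiation of (4) gives

$$NQ_B'(0)=-\frac{n_B\bar e_B}{1+\frac32\bar e_B}+\frac{n_B\bar e_B^3}{(1+\frac32\bar e_B)^2}=-n_B\bar e_B+\{\tfrac32+o(1)\}\,n_B\bar e_B^2.$$

Given a design with no empty cell, the variables $n_B\bar e_B^2$ are independent with mean one and bounded variance. So the mean of $u_0$ over $(1/2,1]$ is $\{\frac32+o_p(1)\}J/n+O_p(n^{-1/2})$.

Under (B.1), the mean of $u_h$ there is $O(\epsilon)$, and $|u_h-u_0|\le C|h|$ by Lemma A.1(b). Hence $\sup_{x>1/2}|h(x)|\ge cn^{\gamma-1}$ with posterior probability $1-o_p(1)$. Since $\gamma-1>-1/3$, (6) fails again. □

### B.2. Proofs for Section 3.2

**Lemma B.2.** *Under the assumptions of Theorem 3.5, on $\Omega_n$,*

$$u_h=\rho_n(h-h^*)+O(b)\quad(h\in U_A),\qquad h^*=P_Lh_0-\zeta/\rho_n+o(n^{-1/2}),\tag{B.5}$$

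*with remainders in the supremum norm. Every good $h$ satisfies*

$$|\beta_a-\beta_a^*|+|\beta_a^*-\beta_a^0|\le C_2\epsilon\qquad(a\in\Lambda).\tag{B.6}$$

*Proof.* The value $h^*(B)$ is the root of $S_B$. So $\|h^*-\bar h\|_\infty=o(r)$ and $u_{h^*}=0$. Since $b=r^2=o(n^{-1/2})$, (A.3) gives (B.5) with $\bar h$ in place of $P_Lh_0$.

Expanding $\mathbb ES_B(\theta_B)=0$ gives $J\int_Bd(x)\{\theta_B-h_0(x)\}\,dx=O(J^{-2s})$. As $d$ is $s$-Hölder, it follows that $\bar h-P_Lh_0=O(J^{-2s})=o(n^{-1/2})$. This proves (B.5).

Both $g=\rho_n$ and $g=1/\rho_n$ satisfy $\operatorname{osc}_Ig\le C|I|^s$ on dyadic intervals. If $a'$ is a strict descendant of $a$, then $\phi_a$ is constant on $I_{a'}$, and so

$$|\langle g\phi_a,\phi_{a'}\rangle|\le C|I_a|^{-1/2}|I_{a'}|^{s+1/2}.\tag{B.7}$$

The diagonal entries of this symmetric matrix are bounded, and entries with disjoint supports vanish. Since $s>1/2$, its absolute row sums are bounded. Multiplication by $1/\rho_n$ therefore increases the largest absolute coefficient by at most a constant factor. Apply this to $u_h$ and $\zeta$ in (B.5) to get (B.6). □

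**Proof of Theorem 3.5.** Restrict the posterior to the box $\max_a|\beta_a-\beta_a^*|\le C_2\epsilon$, which lies in $U_A$. By (B.6), this costs $o_p(1)$ in total variation.

Write $P=P_{l_0+1}$, $p=P(h-h^*)$ and $p^\perp=h-h^*-p$, and put $\mu=-P(\rho_np^\perp)/P\rho_n$. On an interval $I$ of length $2^{-l_0-1}$,

$$\Big|\int_I\rho_np^\perp\Big|\le C_2\epsilon\sum_{I_a\subset I}|\langle\rho_n,\phi_a\rangle|\le C\epsilon|I|^{s+1/2}.$$

Consequently,

$$\sqrt n\|\mu\|_\infty\le C\sqrt{\log n}\;2^{-l_0(s-1/2)}\to0,\qquad\sqrt n\|p^\perp\|_\omega\le C_2\sqrt{\log n}/\omega_{l_0}\to0.\tag{B.8}$$

Condition on $p^\perp$. Integrating (B.5) along the segment from $h-p$ to $h$ gives

$$nQ_n(h)-nQ_n(h-p)=\frac n2\int\rho_n\{(p-\mu)^2-\mu^2\}+O(nb\,\epsilon\,2^{l_0/2}).$$

The remainder is at most $n^{\gamma-1/2+o(1)}\to0$. The prior density of $p$ is constant on the box up to a factor $\exp\{O(2^{l_0}\epsilon)\}\to1$.

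Let $\mathbb G_n$ be the centered Gaussian array with covariances $\int\phi_a\phi_{a'}/P\rho_n$ at levels up to $l_0$, and zero above. It has $n^{o(1)}$ nonzero coordinates, each of bounded variance. So $\mu+\mathbb G_n/\sqrt n$ meets the box constraints on $p$ with probability $1-o(1)$. The conditional law of $\sqrt n(p-\mu)$ is therefore within $o(1)$ of that of $\mathbb G_n$ in total variation, uniformly in $p^\perp$. By (B.8), the posterior law of $\sqrt n(h-h^*)$ is within $o_p(1)$ of that of $\mathbb G_n$ in the distance $\mathcal D$.

The coefficients of $h_0$ at levels $l\ge L$ are $O(J^{-s-1/2})=O(n^{-1/2})$, and $\omega_L\to\infty$. So (B.5) gives $\sqrt n(h^*-h_0)=-\sqrt n\,\zeta/\rho_n+o_p(1)$ in $\mathcal M_0(\omega)$.

Take any sequence of laws in $\mathcal P$. By the Arzelà–Ascoli theorem we may pass to a subsequence along which $\rho\to\rho_\infty$ uniformly. It remains to show that the three arrays $\mathbb G_n$, $\mathbb G_\rho$ and $-\sqrt n\,\zeta/\rho_n$ converge in law to $\mathbb G_{\rho_\infty}$.

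Their covariances converge. The coefficients of the third are normalized sums of i.i.d. centered variables with covariances $\int\phi_a\phi_{a'}/\rho_n$ and, for each fixed node, bounded third moments. Lyapunov's theorem thus gives finite-dimensional convergence.

In all three arrays, a coefficient of level $l\ge1$ exceeds $C\sqrt l$ in absolute value with probability at most $2\cdot4^{-l}$. For the third array this follows from (A.2) with $\beta=\pm\sqrt{l/n}$. With probability at least $1-2^{1-j}$, the part above level $j$ therefore has norm at most $C\sup_{l>j}\sqrt l/\omega_l$. This tends to zero as $j\to\infty$, uniformly in $n$, and convergence in $\mathcal M_0(\omega)$ follows. □

### B.3. Proofs for Section 3.3

**Proof of Proposition 3.6.** A continuous function equals its mean at some interior point of every interval. Hence, for each $k$, the set

$$\{x:\ |P_jh_0(x)-h_0(x)|<4^{-j}\text{ for some }j\ge k\}$$

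contains a dense open set. By Baire's theorem some $x$ belongs to all these sets. Since $t(x)\le1$, the condition fails at that $x$. □

**Proof of Theorem 3.8.** Work on $\Omega_n$ intersected with the event that the good functions have posterior mass above $1/2$. This event has probability $1-o(1)$. Assumption 3.4 gives $b+J^{-t(x)}=O(\xi_n(x))$.

*(i) Diameter.* Each node of $\Lambda^*$ is active in some good function, so it is not flat. Since (B.4) implies flatness, a geometric series gives

$$\epsilon\sum_{a\text{ not flat}}|\phi_a(x)|\le C\xi_n(x).\tag{B.9}$$

Thus $\sigma_n\le C\nu_n\xi_n$, which proves the diameter bound.

*(ii) The second set in (7) contains $h_0$ and every good function.* Each node of $\Lambda\setminus\Lambda^*$ is inactive in some good function, so $|\beta_a^*|\le C_2\epsilon$ there by (B.6). The coefficients of $\hat h$ and of any good $h$ thus differ by at most $2C_2\epsilon$, and both vanish at flat nodes. By (B.9) and Step 4,

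$$|h-\hat h|+|h_0-\hat h|\le C\xi_n.$$

Given $x$, take the largest $j$ with $\tau2^{-(j+j_0)(t(x)+1/2)}>C_2\epsilon$. Then $j\ge j_0$ and $2^j\asymp\epsilon^{-2/(2t(x)+1)}=o(J)$. Assumption 3.7 supplies a node $a\in\Lambda$ of level at least $j$ with $x\in I_a$ and $|\beta_a^0|>C_2\epsilon$. By (B.6) it is active in every good function, so $a\in\Lambda^*$. Hence $\sigma_n(x)\ge\nu_n\epsilon2^{j/2}\ge c\nu_n\xi_n(x)$. The claim follows because $\nu_n\to\infty$.

*(iii) Coverage and credibility.* By (ii), only the first set in (7) matters. Pass to a subsequence as in Appendix B.2, and let $H$ be the distribution function of $\|\mathbb G_{\rho_\infty}\|_\omega$. The norm in $\mathcal M_0(\omega)$ is attained at one of countably many coordinates, each of which has a continuous law. So $H$ is continuous.

By Theorem 3.5, the posterior distribution function of $\sqrt n\|h-h^*\|_\omega$ converges to $H$ uniformly, in probability. Thus $H(R_n)$ and the posterior mass of the first set both tend to $1-\alpha$ in probability. The same theorem shows that $H(\sqrt n\|h_0-h^*\|_\omega)$ is asymptotically uniform on $[0,1]$. Since $H$ is nondecreasing,

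$$\mathbb P\big(\sqrt n\|h_0-h^*\|_\omega\le R_n\big)\to1-\alpha.\qquad\square$$
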